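\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bq}{\mathbb{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eb}{E^{\rm block}}
\newcommand{\Ps}{\mathcal{P}^{\rm spec}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\title{Rate-Optimal E-Variables for Testing Calibration of Mean Estimates
within and beyond the Exponential Dispersion Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
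Delong and W\"uthrich (2025) test the calibration of mean estimates within the Exponential Dispersion Family (EDF) by a sub-sampled split Likelihood Ratio Test (LRT). Their finite-sample guarantee needs the cumulant function, the dispersion, and an ordering assumption under which calibration is the same as correct specification. We replace all three by an upper bound $\Phi$ on the conditional variance of the residuals, and we construct an explicit e-variable for this larger null hypothesis. Against monotone calibration curves at $L^2$-distance $\eps$ from the diagonal, with bounded predictions and bounded conditional fourth moments, its e-power is at least of order $\min\{n^2\eps^5,n\eps^2/\Phi\}$, up to an additive constant. We prove that this order is optimal. In particular, the test detects errors of order $n^{-2/5}$ as long as $\Phi\le n^{1/5}$. No test has a better rate, even under the original assumptions, and the power of the sub-sampled split LRT already vanishes below $n^{-1/3}$. We also answer, in the negative, the open question whether the sub-sampled split maximal power L$q$RT controls the type I error.
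\end{abstract}

\section{Introduction}\label{sec_intro}

Let $Y$ be a real-valued response with features $\bX$, and let $\widehat\mu$ be a fitted regression function that is to be validated on $n$ new observations. Two properties can be asked of it.

\begin{df}
We call $\widehat\mu$ mean-calibrated if $\E[Y\mid\widehat\mu(\bX)]=\widehat\mu(\bX)$ almost surely, and mean-specified if $\E[Y\mid\bX]=\widehat\mu(\bX)$ almost surely.
\end{df}

In insurance pricing, calibration says that the policyholders who are charged the same premium pay, on average, for their own claims. Specification says that the tariff has also found every systematic effect in the features. A good tariff may well have the first property without the second. A test of calibration should therefore keep its level when $\widehat\mu$ is calibrated but misspecified.

For real-valued responses, calibration is commonly assessed by resampling reliability diagrams, see \citet{GR}, or by asymptotic tests, see \citet{Denuit} and \citet{Gatti}. More is known for binary responses. \citet{Henzi} give e-variables for calibration. For a version averaged over all $n!$ permutations, they prove that the e-power is at least $nD-C\sqrt n\log n$, where $D$ is a Kullback--Leibler measure of miscalibration. This guarantees the detection of errors of order about $n^{-1/4}$. \citet{Lee} find the minimax testing rate for H\"older calibration curves of classifiers. It equals $n^{-2/5}$ in the binary Lipschitz case.

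The closest work is \citet{DW}. They carry the split test of \citet{Henzi} over to the Exponential Dispersion Family (EDF), using the universal inference of \citet{WRB}. Their main result (Theorem 2 there) says that the sub-sampled split Likelihood Ratio Test (LRT) with critical value $1/\alpha$ has level $\alpha$ in finite samples. It needs the member of the EDF and its dispersion to be known. As a test of calibration, it also needs $\E[Y\mid\bX]$ to be a strictly increasing function of $\widehat\mu(\bX)$, which excludes every calibrated but misspecified model. The authors note that this assumption is unlikely to hold in practice, and that their framework gives no type I error control without it. Split LRTs are also known to be conservative, see \citet{Dunn} and \citet{Takatsu}. \citet{PR} improve their power, again for a null hypothesis described by densities.

We strengthen the theorem of \citet{DW} in validity and in power at the same time.
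\begin{itemize}
\item We construct a \emph{block test} with the same critical value $1/\alpha$. It has level $\alpha$ under every calibrated law whose residuals have conditional variance at most $\Phi$. No distributional form and no ordering are assumed (Theorem \ref{thm_valid}).
\item Against monotone or Lipschitz calibration curves with error $\eps$, the e-power is at least of order $\min\{n^2\eps^5,n\eps^2/\Phi\}$, for every distribution of the predictions on a bounded interval (Theorem \ref{thm_power}). This order is optimal in $n$, $\eps$ and $\Phi$ (Theorem \ref{thm_lower}). Hence the smallest detectable error has order $n^{-2/5}+\sqrt{\Phi/n}$, and the bound $\Phi$ cannot simply be dropped.
\item For uniformly distributed predictions, the power of the sub-sampled split LRT tends to zero when $\eps=o(n^{-1/3})$, in every member of the EDF (Theorem \ref{thm_split}).
\end{itemize}

Several ingredients are known. Betting factors $1+\lambda R$ are standard for bounded data, see \citet{WSR}. Independent random signs on bins are Ingster's device, see \citet{IS}, and we use it both in the statistic and in the lower bound. Our bins form a discrete Whitney decomposition, see \citet[Chapter VI]{Stein}. The lower bound in $\Phi$ quantifies the argument of \citet{BS}. E-variables for a single mean under a variance bound are given by \citet{WR}, following \citet{Catoni}. Also for a single mean, \citet{RM} show that a loose bound on a higher moment need not cost first-order efficiency. The main new tool is Lemma \ref{lem_bet}: after averaging over the sign, truncated bets on unbounded data need no variance compensator.

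Section \ref{sec_setup} fixes the hypotheses. Section \ref{sec_universal} presents the test with its level and power, and Section \ref{sec_opt} contains the lower bounds and the comparison with the split LRT. Appendix \ref{sec_app} settles the question left open after Theorem 6 of \citet{DW}.

\section{Statistical set-up}\label{sec_setup}

We observe i.i.d.\ copies $(Y_i,\bX_i,V_i)_{i=1}^n$ of $(Y,\bX,V)$, where $V>0$ is a case weight. The function $\widehat\mu$ is fixed. We write $M=\widehat\mu(\bX)$ for the prediction and $\mu^*(\bX)=\E[Y\mid\bX]$ for the true mean.

A member of the EDF has densities $\exp\{v(y\theta-\kappa(\theta))/\phi+a(y,v/\phi)\}$. For $\theta$ in the interior of the effective domain, the mean $\mu=\kappa'(\theta)$ ranges over an open interval $\boldsymbol\Gamma$. The variance is $\phi\mathcal V(\mu)/v$, where $\mathcal V=\kappa''\circ(\kappa')^{-1}$. \citet{DW} use the following assumptions.
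\begin{itemize}
\item[(A)] Given $(\bX,V)$, the response follows the EDF with mean $\mu^*(\bX)$, weight $V$ and known $\kappa$.
\item[(B)] The dispersion $\phi^*$ is known.
\item[(C)] $\E[Y\mid M]$ is a non-decreasing function of $M$.
\item[(D)] $\mu^*(\bX)$ is a strictly increasing function of $M$.
\item[(E)] The isotonic regression of the responses on the predictions takes values in $\boldsymbol\Gamma$.
\end{itemize}
Their null hypothesis $\Ps$ consists of the laws that satisfy (A), (B) and $\mu^*(\bX)=M$.

We make none of these assumptions. Fix positive measurable functions $w$ and $\sigma$, and define the residual
\[
R=w(V)\,\frac{Y-M}{\sigma(M)}.
\]
For a number $\Phi\ge1$, which may depend on $n$, our null hypothesis is
\begin{equation}\label{null}
\mathcal P_\Phi=\Big\{\bp;\quad \E_\bp[R\mid M]=0\ \text{ and }\ \E_\bp[R^2\mid M]\le\Phi,\ \text{ almost surely}\Big\}.
\end{equation}
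For $w\equiv1$ the first condition is exactly mean-calibration, and for $w(v)=v$ it is the exposure-weighted version. For $w(v)=\sqrt v$ and $\sigma^2=\phi^*\mathcal V$ we obtain Pearson residuals, and then
\begin{equation}\label{inclusion}
\Ps\subset\mathcal P_1\subset\mathcal P_\Phi .
\end{equation}
With unit case weights, the three choices of $w$ agree.

\medskip
\noindent\textbf{Example:} Take unit weights and Pearson residuals. Every calibrated Bernoulli model lies in $\mathcal P_1$. A calibrated Poisson model with true means in $[a,b]$ satisfies
\[
\E[R^2\mid M]=1+\frac{\Var(\mu^*(\bX)\mid M)}{M}\le1+\frac{(b-M)(M-a)}{M}\le1+(\sqrt b-\sqrt a)^2 .
\]
For the claim frequencies $[0.02,0.25]$ considered by \citet{DW}, the choice $\Phi=1.13$ therefore covers all calibrated models, however badly they rank the risks.\qed

\medskip
An \emph{e-variable} for a null hypothesis is a statistic $E\ge0$ with $\E_\bp[E]\le1$ under every null law. By Markov's inequality, the test that rejects when $E\ge1/\alpha$ has level $\alpha$. The \emph{e-power} of $E$ under an alternative $\bq$ is $\E_\bq[\log E]$, see \citet{RW}. Its worst case over a class of alternatives is the optimality criterion of \citet{GHK}.

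\section{Universal inference for mean-calibration}\label{sec_universal}

\subsection{Sub-sampled split LRT and L$q$RT within the EDF}\label{sec_split}

We recall the statistics of \citet{DW}. Fix $s\in(0,1)$, and split the sample at random into a validation set $\mathcal D_0$ of size $[ns]$ and a training set $\mathcal D_1$. Let $\widehat T$ be the isotonic regression of $Y$ on $M$ in $\mathcal D_1$, interpolated by a step function. Put $\widehat\Theta_i=(\kappa')^{-1}(M_i)$ and $\widehat\Xi_i=(\kappa')^{-1}(\widehat T(M_i))$. For $q\in(0,1]$, let
\begin{equation}\label{split}
E^{sLRT,q}=\prod_{i\in\mathcal D_0}\exp\Big(\frac{V_i}{\phi^*}\Big[qY_i(\widehat\Xi_i-\widehat\Theta_i)-\kappa\big(\widehat\Theta_i+q(\widehat\Xi_i-\widehat\Theta_i)\big)+\kappa(\widehat\Theta_i)\Big]\Big).
\end{equation}
Take $B$ independent splits and a finite set $\mathcal I\subset(0,1]$ containing $1$. The sub-sampled split LRT and the sub-sampled split maximal power L$q$RT use, respectively,
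\[
\overline E_B=\frac1B\sum_{b=1}^BE_b^{sLRT,1}\qquad\text{and}\qquad
\overline E^{\max}_B=\frac1B\sum_{b=1}^B\max_{q\in\mathcal I}E_b^{sLRT,q}\ \ge\ \overline E_B .
\]
Theorem 2 of \citet{DW} states that, under (E), $\E_\bp[\overline E_B]=1$ for all $\bp\in\Ps$.

This statement does not extend to calibrated laws. In the Poisson model with unit weights, the conditional mean of a factor of $E^{sLRT,1}$, given $\mathcal D_1$ and $\bX_i$, is $\exp\{(\mu^*(\bX_i)-M_i)(e^{\widehat\Xi_i-\widehat\Theta_i}-1)\}$. Under calibration, Jensen's inequality shows that its mean given $\mathcal D_1$ and $M_i$ exceeds one, unless the exponent vanishes almost surely. A different statistic is needed.

\subsection{Block test for mean-calibration}\label{sec_block}

Our test bets on the residuals through the function
\[
f(z)=\begin{cases}1+z,&|z|\le1/2,\\ 1/2,&|z|>1/2.\end{cases}
\]
For a centered variable $Z$, the mean of $f(Z)$ can exceed one, because truncation creates a bias. If we average over the direction of the bet, only the square of the bias remains. That square is paid for by the rare event that causes it.

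\begin{lem}\label{lem_bet}
Let $Z_1,\dots,Z_N$ be independent, with $\E[Z_i]=0$ and $\sum_i\E[Z_i^2]\le1$. Then
\[
\E\Big[\frac12\prod_{i=1}^Nf(Z_i)+\frac12\prod_{i=1}^Nf(-Z_i)\Big]\le1 .
\]
\end{lem}
\noindent\textbf{Proof:} Put $\eta_i=\bp(|Z_i|>1/2)$ and $b_i=\E[Z_i\mathbf 1\{|Z_i|\le1/2\}]=-\E[Z_i\mathbf 1\{|Z_i|>1/2\}]$. Two applications of the Cauchy--Schwarz inequality give
\[
\Big(\sum_ib_i\Big)^2\le\Big(\sum_i\sqrt{\eta_i\,\E[Z_i^2]}\Big)^2\le\sum_i\eta_i .
\]
Moreover, $0<\E[f(\pm Z_i)]=1-\eta_i/2\pm b_i\le\exp(-\eta_i/2\pm b_i)$. By independence, the expectation in the lemma is at most $\exp(-\sum_i\eta_i/2)\cosh(\sum_ib_i)$. This is at most one, since $\cosh x\le e^{x^2/2}$.\qed

\medskip
We apply the lemma to blocks of observations with similar predictions. A \emph{dyadic interval} is a set $I=\{j2^l+1,\dots,(j+1)2^l\}$ with integers $j,l\ge0$. Its \emph{parent} is the dyadic interval of length $2|I|$ that contains it. We write $I^*$ for $I$ extended by $2|I|$ integers on each side.

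\noindent\hrulefill

{\sc Block test for mean-calibration}

\noindent\hrulefill
\begin{itemize}
\item Relabel the sample so that $M_1\le\dots\le M_n$, breaking ties by the original index. For an interval $J\subset\{1,\dots,n\}$, put $\osc(J)=(\max_JM_i-\min_JM_i)/(M_n-M_1)$, with $0/0=0$.
\item Let $0<t\le1$. Call a dyadic interval $I\subset\{1,\dots,n\}$ \emph{admissible} if $|I|=1$, or if
\[
I^*\subset\{1,\dots,n\}\qquad\text{and}\qquad|I|\osc(I^*)^2\le t .
\]
The maximal admissible intervals form a partition $\cW_t$ of $\{1,\dots,n\}$.
\item For an interval $J$, put
\[
e_t(J)=\frac12\prod_{i\in J}f\Big(\sqrt{t/|J|}\,R_i\Big)+\frac12\prod_{i\in J}f\Big(-\sqrt{t/|J|}\,R_i\Big).
\]
\item For $I\in\cW_t$ and $2^j\le|I|$, let $e_{t,j}(I)$ be the product of $e_t(J)$ over the $2^j$ dyadic intervals $J\subset I$ of length $2^{-j}|I|$. For $2^j>|I|$, let $e_{t,j}(I)=1$. With $\pi_j=\frac34\,4^{-j}$, put
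\[
E_t=\prod_{I\in\cW_t}\ \sum_{j\ge0}\pi_j\,e_{t,j}(I).
\]
\item With $t_r=\min\{2^rn^{-1/5},1/\Phi\}$, put
\[
\Eb=\sum_{r\ge0}2^{-r-1}E_{t_r},
\]
and reject calibration at level $\alpha$ if $\Eb\ge1/\alpha$.
\end{itemize}
\noindent\hrulefill

\medskip
There are $O(\log n)$ distinct values $t_r$ and $O(\log n)$ non-trivial levels $j$. So $\Eb$ is computed in $O(n\log^2n)$ operations, without random splits or simulation.

\begin{thm}\label{thm_valid}
For every $n\ge1$ and $\Phi\ge1$, the statistic $\Eb$ is an e-variable for $\mathcal P_\Phi$. Consequently, for every $\alpha\in(0,1)$,
\[
\sup_{\bp\in\mathcal P_\Phi}\bp\big(\Eb\ge1/\alpha\big)\le\alpha .
\]
\end{thm}
\noindent\textbf{Proof:} Let $\cG$ be the $\sigma$-field generated by the predictions before relabeling. The ordering and the partitions are $\cG$-measurable. Given $\cG$, the residuals are independent and centered, with variances at most $\Phi$. For $t\le1/\Phi$, Lemma \ref{lem_bet} gives $\E_\bp[e_t(J)\mid\cG]\le1$ for every $J$. This bound is preserved by products over disjoint index sets and by convex combinations. Hence $\E_\bp[\Eb\mid\cG]\le1$.\qed

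\begin{rem}\normalfont
\begin{itemize}
\item By \eqref{inclusion}, the block test is also a valid test of mean-specification under (A)--(B). Unlike $\overline E_B$, the statistic $\Eb$ may have null expectation strictly below one.
\item The e-variables of \citet{WR} subtract $\lambda^2\Phi/2$ from the logarithm for each bet of size $\lambda$. Here that would be $t\Phi/2$ per block, so a conservative $\Phi$ would cost at least order $t$ per block. Lemma \ref{lem_block} below shows that a block without signal costs us only $O(t^2)$, whatever $\Phi$ is. This is the source of the rate $n^{-2/5}$.
\end{itemize}
\end{rem}

\subsection{Power and e-power of the block test}\label{sec_power}

We begin with two deterministic properties of the partition.

\begin{lem}\label{lem_partition}
Let $0<t\le1$.
\begin{itemize}
\item[(a)] At most $25\sqrt{2^l/t}$ members of $\cW_t$ have length $2^l$, and $|\cW_t|\le C(n/t)^{1/3}$ for an absolute constant $C$.
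\item[(b)] Every $I\in\cW_t$ with $|I|\ge2$ has a left neighbor $I^-$ and a right neighbor $I^+$ in $\cW_t$. They satisfy $|I^\pm|\ge|I|/2$ and $I^\pm\subset I^*$.
\end{itemize}
\end{lem}
\noindent\textbf{Proof:} (a) The parent $P$ of a member of length $2^l$ meets $\{1,\dots,n\}$ and is not admissible. At most five such parents have $P^*\not\subset\{1,\dots,n\}$: two on the left and three on the right. All others have $\osc(P^*)>\sqrt{t/2^{l+1}}$. Each index lies in at most five of the sets $P^*$, so these oscillations sum to at most $5$. The number of members of length $2^l$ is thus at most $2(5+5\sqrt{2^{l+1}/t})\le25\sqrt{2^l/t}$. It is also at most $n2^{-l}$. To bound $|\cW_t|$, sum the first estimate over $2^l\le(n^2t)^{1/3}$ and the second over the remaining $l$.

(b) The neighbors exist because $I^*\subset\{1,\dots,n\}$. Suppose that two adjacent members $I_1,I_2$ satisfy $|I_2|\le|I_1|/4$, and let $P$ be the parent of $I_2$. Every point of $P^*$ lies within distance $3|P|\le2|I_1|$ of $I_1$, so $P^*\subset I_1^*$. Then $P$ is admissible, which contradicts the maximality of $I_2$. Hence the lengths of adjacent members differ by a factor of at most two, and both claims follow.\qed

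\medskip
Every fixed miscalibration is detected, without any condition on the calibration curve.

\begin{prop}\label{prop_consistent}
Fix $\Phi$. If $\E_\bq[R^2]<\infty$ and $\E_\bq[R\mid M]\neq0$ with positive probability, then $\liminf_{n\to\infty}n^{-1}\log\Eb>0$, $\bq$-almost surely.
\end{prop}
\noindent\textbf{Proof:} There is an $m_0$ with $d=|\E_\bq[R\mathbf 1\{M\le m_0\}]|>0$. Let $t=1/\Phi$, so that $\Eb\ge E_t/(4n^{1/5})$, and fix a power of two $N$. In the factor of $E_t$ belonging to $I$, keep only the term with $2^j=|I|/N$ if $|I|\ge N$, and only the term with $2^j=2|I|$ otherwise. By Lemma \ref{lem_partition}(a), the logarithms of the retained weights $\pi_j$ sum to $-O(n^{1/3}\log n)$, and the retained blocks $J$ of length $N$ cover all but $O(1)$ indices. Since $\log f(z)\ge z-5z^2$ for all $z$,
\[
\log e_t(J)\ge\sqrt{t/N}\,\Big|\sum_{i\in J}R_i\Big|-\frac{5t}{N}\sum_{i\in J}R_i^2-\log2 .
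\]
The set $\{i:M_i\le m_0\}$ is a union of retained blocks up to $O(1)$ indices, and $\max_i|R_i|=o(n)$ almost surely. By the strong law of large numbers, the lower limit is at least $d\sqrt{t/N}-(5t\,\E_\bq[R^2]+\log2)/N$. This is positive for large $N$.\qed

\medskip
For a uniform statement, define the calibration error $h$ and its size $\eps(\bq)$ by
\[
h(M)=\frac{\E_\bq[w(V)(Y-M)\mid M]}{\E_\bq[w(V)\mid M]},\qquad\eps(\bq)^2=\E_\bq[h(M)^2].
\]
For $w\equiv1$ we have $h(M)=\E_\bq[Y\mid M]-M$. In general $\E_\bq[R\mid M]=\rho(M)h(M)$, where $\rho(M)=\E_\bq[w(V)\mid M]/\sigma(M)$. For $K\ge1$, let $\mathcal Q_K$ be the set of laws with the following two properties.
\begin{itemize}
\item[(K1)] Almost surely, $M$ lies in a fixed interval of length $K$, $1/K\le\rho(M)\le K$, and $\E_\bq[R^4\mid M]\le K^4$.
\item[(K2)] The function $m\mapsto h(m)+Km$ is non-decreasing.
\end{itemize}
For $w\equiv1$, condition (K2) is weaker than (C), and it also holds whenever $h$ is $K$-Lipschitz. The calibration curve may jump, and the law of $M$ may have atoms and gaps. Condition (K1) implies $|h(M)|\le K^2$. The test does not use $K$.

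In the rest of this section $\bq\in\mathcal Q_K$, and the positive constants $c,C$ depend only on $K$ and may change from line to line. We write $\E_\cG$ and $\Var_\cG$ for moments under $\bq$ given the predictions. We put $h_i=h(M_i)$, $\psi(x)=\min\{x,\sqrt x\}$, and
\[
H_I=\max_{i\in I}|h_i|,\qquad\gamma_I=\max\Big\{0,\ \min_{i\in I}h_i,\ \min_{i\in I}(-h_i)\Big\}.
\]
Thus $\gamma_I$ is the smallest absolute error on $I$ if the errors there have a common sign, and zero otherwise.

\begin{lem}\label{lem_block}
For $0<t\le1$ and intervals $J\subset I$,
\begin{align}
\E_\cG[\log e_t(J)]&\ge c\,\psi\big(t|J|\gamma_I^2\big)-C\big(tH_I^2+t^2\big),\label{block_mean}\\
\Var_\cG(\log e_t(J))&\le C\big(t^2|J|H_I^2+t^2\big).\label{block_var}
\end{align}
\end{lem}
\noindent\textbf{Proof:} Let $N=|J|$, $Z_i=\sqrt{t/N}R_i$ and $o_i=\mathbf 1\{|Z_i|>1/2\}$. Let $a_i=\operatorname{artanh}Z_i$ if $o_i=0$, and $a_i=0$ otherwise. Then $f(\pm Z_i)=2^{-o_i}e^{\pm a_i}/\cosh a_i$. Put $\ell=\log\cosh$, $\nu_i=\E_\cG[a_i]$, $\nu=\sum_J\nu_i$ and $\xi=\sum_J(a_i-\nu_i)$. We obtain
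\begin{equation}\label{identity}
\log e_t(J)=\ell(\nu+\xi)-\sum_{i\in J}\big(\ell(a_i)+o_i\log2\big).
\end{equation}
We have $|a_i|\le2|Z_i|$, $o_i\le16Z_i^4$ and $|a_i-Z_i|\le4|Z_i|^3$. By (K1) and conditional independence,
\begin{equation}\label{moments}
\sum_J\E_\cG[a_i^4+o_i]\le Ct^2,\qquad\E_\cG[\xi^2]\le Ct,\qquad\E_\cG[\xi^4]\le Ct^2 .
\end{equation}
Also $|\nu_i-\sqrt{t/N}\rho(M_i)h_i|\le C(t/N)^{3/2}$, which yields
\begin{equation}\label{drift}
\sum_J\nu_i^2\le C(tH_I^2+t^2),\qquad\frac{\sqrt{tN}\,\gamma_I}{K}-Ct\le|\nu|\le K\sqrt{tN}H_I+Ct .
\end{equation}

Let $\tau=\tanh\nu$. Then $\ell'(\nu)=\tau$, $\ell''(\nu)=1-\tau^2$ and $|\ell'''(\nu)|\le2|\tau|$, while $\ell''''\ge-2$ everywhere. Taylor's formula gives
\begin{align*}
\ell(\nu+\xi)&\ge\ell(\nu)+\tau\xi+\tfrac12(1-\tau^2)\xi^2-\tfrac13|\tau||\xi|^3-\tfrac1{12}\xi^4\\
&\ge\tfrac12\ell(\nu)+\tau\xi+\tfrac12\xi^2-\xi^4 .
\end{align*}
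The second step uses $\frac13|\tau||\xi|^3\le\frac16\tau^2\xi^2+\frac16\xi^4$, then $\frac23\tau^2\xi^2\le\frac14\tau^4+\frac49\xi^4$, and finally $\tau^4\le-\log(1-\tau^2)=2\ell(\nu)$. On the other hand, $\ell(x)\le x^2/2$ gives $\sum_J\E_\cG[\ell(a_i)]\le\frac12\E_\cG[\xi^2]+\frac12\sum_J\nu_i^2$. The terms $\frac12\E_\cG[\xi^2]$ cancel in the expectation of \eqref{identity}, and therefore
\[
\E_\cG[\log e_t(J)]\ge\tfrac12\ell(\nu)-C(tH_I^2+t^2).
\]
Now $\ell(\nu)\ge\psi(\nu^2)/3$. Since $\psi$ is increasing and concave with $\psi(0)=0$, \eqref{drift} gives $\psi(tN\gamma_I^2)\le2K^2\psi(\nu^2)+Ct^2$. This proves \eqref{block_mean}.

For the variance, $|\ell(\nu+\xi)-\ell(\nu)|\le|\nu||\xi|+\xi^2/2$. By \eqref{moments}, the first term of \eqref{identity} has variance at most $C(t\nu^2+t^2)$. The sum in \eqref{identity} has independent terms and variance at most $Ct^2$. Together with \eqref{drift}, this proves \eqref{block_var}.\qed

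\begin{thm}\label{thm_power}
Let $n\ge1$, $\Phi\ge1$ and $\bq\in\mathcal Q_K$ with $\eps=\eps(\bq)>0$. Put
\begin{equation}\label{Delta}
\Delta=\min\Big\{n^2\eps^5,\ \frac{n\eps^2}{\Phi}\Big\}.
\end{equation}
There are constants $c,C>0$, depending only on $K$, such that
\[
\E_\bq[\log\Eb]\ge c\Delta-C\qquad\text{and}\qquad\bq\big(\log\Eb\ge c\Delta\big)\ge1-C/\Delta .
\]
In particular, the block test at level $\alpha$ has power at least $1-\beta$ whenever
\[
\eps\ge C\Big[\Big(\frac{u}{n^2}\Big)^{1/5}+\Big(\frac{\Phi u}{n}\Big)^{1/2}\Big],\qquad u=\log\frac1\alpha+\frac1\beta .
\]
\end{thm}
\noindent\textbf{Proof:} In Steps 1--3 we fix $t\in(0,1]$ and write
\[
x_I=t|I|\gamma_I^2,\qquad S=t\sum_{I\in\cW_t}|I|H_I^2\ \ge\ t\sum_{i=1}^nh_i^2,\qquad\Lambda_t=1+n^{1/3}t^{5/3}.
\]
By Lemma \ref{lem_partition}(a), $t^2|\cW_t|\le C\Lambda_t$.

\emph{Step 1: the partition retains the signal.} Let $I\in\cW_t$ with $|I|\ge2$, and let $i\in I$. For every $j\in I^+$, conditions (K1)--(K2) and Lemma \ref{lem_partition}(b) give $h_i\le h_j+K^2\osc(I^*)$. Hence $h_i\le\gamma_{I^+}+K^2\sqrt{t/|I|}$. In the same way, $-h_i\le\gamma_{I^-}+K^2\sqrt{t/|I|}$. Since $|I|\le2|I^\pm|$,
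\[
t|I|H_I^2\le4(x_{I^-}+x_{I^+})+2K^4t^2 .
\]
Each member has at most two neighbors. The singletons contribute at most $25K^4\sqrt t$ to $S$, by Lemma \ref{lem_partition}(a). Summing over $I$ gives
\begin{equation}\label{signal}
\sum_{I\in\cW_t}x_I\ge S/8-C\Lambda_t .
\end{equation}

\emph{Step 2: one factor of $E_t$.} For each $I\in\cW_t$ we construct a variable $L_I\le\log\sum_j\pi_je_{t,j}(I)$, which involves only the residuals in $I$, such that
\begin{equation}\label{factor}
\E_\cG[L_I]\ge c\,x_I-C(tH_I^2+t^2),\qquad\Var_\cG(L_I)\le C(t|I|H_I^2+t^2).
\end{equation}
Since $tH_I^2+t^2\le K^4+1$, there is a constant $x_0\ge K^4$ such that the right-hand side of \eqref{block_mean} is at least $2$ whenever $t|J|\gamma_I^2\ge x_0$.

If $x_I\le x_0$, let $L_I=\sum_j\pi_j\log e_{t,j}(I)$, which is a lower bound by Jensen's inequality. Apply Lemma \ref{lem_block} to all blocks, and keep the term with $\psi$ only for $j=0$. Then \eqref{factor} follows from $\psi(x_I)\ge x_I/\sqrt{x_0}$, from $\sum_j\pi_j2^j=3/2$, and from $\Var_\cG(L_I)\le\sum_j\pi_j\Var_\cG(\log e_{t,j}(I))$.

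If $x_I>x_0$, choose $j\ge0$ with $x_0\le2^{-j}x_I<2x_0$. Then $2^j\le x_I/x_0\le|I|$. Let $L_I=\log(\pi_je_{t,j}(I))$. Each of the $2^j$ blocks contributes at least $2$ to the mean, and $\log\pi_j\ge-2^j$. Hence $\E_\cG[L_I]\ge2^j\ge x_I/(2x_0)$. By \eqref{block_var}, $\Var_\cG(L_I)\le C(t^2|I|H_I^2+2^jt^2)\le Ct|I|H_I^2$. So \eqref{factor} holds again.

\emph{Step 3: all factors.} Put $L=\sum_IL_I\le\log E_t$. The summands are independent given $\cG$. For $N\ge1$, we treat the members with $|I|\ge N$ and $|I|<N$ separately, and get $t\sum_IH_I^2\le S/N+C\sqrt N$ from Lemma \ref{lem_partition}(a). Take $N$ to be a large constant and combine this with \eqref{signal} and \eqref{factor}. We obtain constants $c_1,C_1>0$ with
\begin{equation}\label{oracle}
\E_\cG[L]\ge c_1S-C_1\Lambda_t,\qquad\Var_\cG(L)\le C(S+\Lambda_t).
\end{equation}

\emph{Step 4: the choice of $t$.} As $\Lambda_{t_0}\le2$, we always have $\E_\bq[\log\Eb]\ge-2C_1-\log2$. By enlarging $C$, we may therefore assume that $\Delta$ exceeds any given constant.

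Choose $\vartheta\in(0,1]$ with $C_1\vartheta^{2/3}\le c_1/8$, and put $t^*=\min\{\vartheta n\eps^3,1/\Phi\}$. Since $n\eps^3\ge n^{-1/5}\Delta^{3/5}$, we have $t_0\le t^*$. Let $r$ be the smallest index with $t_r\ge t^*/2$, and take $t=t_r$. Then $t\le t^*$, and $S_0=tn\eps^2$ lies in $[\vartheta\Delta/2,\Delta]$. If $r\ge1$, minimality and $n\eps^2\ge n^{1/5}$ give $2^r\le n^{1/5}t^*\le\Delta$. So in all cases
\[
\log\Eb\ge L-\log(2\Delta),\qquad C_1\Lambda_t\le C_1+C_1\vartheta^{2/3}S_0\le c_1S_0/4 .
\]
Since $\E_\bq[S]\ge S_0$, the bound on the e-power follows from \eqref{oracle}.

Finally, $\Var(h(M)^2)\le K^4\eps^2$, so Chebyshev's inequality gives $\bq(S<S_0/2)\le4K^4/(n\eps^2)\le C/\Delta$. On the $\cG$-measurable event $\{S\ge S_0/2\}$, we have $\E_\cG[L]\ge c_1S/2$ and $\Var_\cG(L)\le CS$. On this event, $\bq(L<c_1S/4\mid\cG)\le C/S\le C/\Delta$. Hence, with probability at least $1-C/\Delta$, we have $\log\Eb\ge c_1S_0/8-\log(2\Delta)\ge c\Delta$. The last claim follows because its condition makes $\Delta$ a large multiple of $u$.\qed

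\section{Optimality and comparison with the sub-sampled split LRT}\label{sec_opt}

Fix a member of the EDF, a dispersion $\phi^*$ and an interval $[a,b]\subset\boldsymbol\Gamma$ with $a<b$. We use unit weights, Pearson residuals, and features $\bX=(M,U)\in[a,b]\times\{0,1\}$. Let $\bq_h$ be the law under which $M$ is uniform, $U=0$, and $Y$ given $\bX$ follows the EDF with mean $M+h(M)$. Then $\bp_0=\bq_0$ belongs to $\Ps$. The constants in this section depend on $\kappa$, $\phi^*$, $a$ and $b$.

\subsection{Lower bounds within the EDF}

Let $\mathcal A_\eps$ be the set of laws $\bq_h\in\mathcal Q_K$ that satisfy (D) and $\eps(\bq_h)=\eps$.

\begin{thm}\label{thm_lower}
There are constants $K$, $\eps_0$ and $C$ such that the following holds for all $n\ge1$, $\Phi\ge1$ and $1/n\le\eps\le\eps_0$, with $\Delta$ as in \eqref{Delta}.
\begin{itemize}
\item[(a)] Every e-variable $E$ for $\{\bp_0\}$ satisfies $\inf_{\bq\in\mathcal A_\eps}\E_\bq[\log E]\le Cn^2\eps^5$.
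\item[(b)] Every e-variable $E$ for $\mathcal P_\Phi$ satisfies $\inf_{\bq\in\mathcal A_\eps}\E_\bq[\log E]\le C\Delta$.
\end{itemize}
In either case, if a test of the same null hypothesis has level $\alpha\le1/4$ and power at least $1/2$ throughout $\mathcal A_\eps$, then $\log(1/\alpha)$ is at most the stated bound. If $\sup\boldsymbol\Gamma=\infty$ and $\mathcal V(\mu)=O(\mu^2)$ as $\mu\to\infty$, then (b) remains true when $\mathcal P_\Phi$ is restricted to laws satisfying (A)--(B).
\end{thm}
\noindent The last condition covers the normal, Poisson, negative binomial and gamma families.

\medskip
\noindent\textbf{Proof:} Let $\bp$ be a null law, and let $\overline\bq$ be a finite mixture of laws $\bq^{\otimes n}$ with $\bq\in\mathcal A_\eps$. By Jensen's inequality, $\E_{\overline\bq}[\log E]\le\KL(\overline\bq\,\|\,\bp^{\otimes n})$. For a test as in the theorem, the data processing inequality gives
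\[
\KL(\overline\bq\,\|\,\bp^{\otimes n})\ge-\tfrac12\log(4\alpha(1-\alpha))\ge\tfrac1{10}\log(1/\alpha).
\]
So it suffices to bound the divergence for suitable $\overline\bq$ and $\bp$.

(a) Cut $[a,b]$ into $k=\lfloor(b-a)/(10\eps)\rfloor$ cells of equal length $\delta\ge10\eps$. For $\omega\in\{-1,1\}^k$, put $h_\omega(m)=\omega_j\sqrt2\,\eps\,|\sin(\pi(m-a)/\delta)|$ on the $j$-th cell. This function has mean square $\eps^2$ and Lipschitz constant below $1/2$. Hence $\bq_{h_\omega}\in\mathcal A_\eps$ if $\eps_0$ is small and $K$ is large. Let $\overline\bq$ be the uniform mixture over $\omega$.

Write $p_\mu$ for the density with mean $\mu$, and $\theta_x=(\kappa')^{-1}(m+x)$. The function
\[
G(m,x,y)=\int\frac{p_{m+x}\,p_{m+y}}{p_m}-1=\exp\Big(\frac{\kappa(\theta_x+\theta_y-\theta_0)-\kappa(\theta_x)-\kappa(\theta_y)+\kappa(\theta_0)}{\phi^*}\Big)-1
\]
is smooth near $[a,b]\times\{(0,0)\}$ and vanishes when $xy=0$. So $G=xy\widetilde G$ with $\widetilde G$ smooth. The four values $G(m,\pm x,\pm x)$ are thus $O(x^2)$. Their sum is $x^2$ times a mixed second difference of $\widetilde G$, so it is $O(x^4)$, uniformly in $m$.

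Let $\omega,\omega'$ be independent and uniform. Let $G_j$ be the integral of $G(m,h_\omega(m),h_{\omega'}(m))/(b-a)$ over the $j$-th cell. The $G_j$ are independent, with $|G_j|\le C\eps^2/k$ and $\E[G_j]\le C\eps^4/k$. The divergence is at most the logarithm of the second moment of the likelihood ratio. With Hoeffding's lemma and $n\eps\ge1$, we get
\[
\KL(\overline\bq\,\|\,\bp_0^{\otimes n})\le\log\E\Big[\Big(1+\sum_jG_j\Big)^n\Big]\le\sum_j\log\E[e^{nG_j}]\le C\Big(n\eps^4+\frac{n^2\eps^4}k\Big)\le Cn^2\eps^5 .
\]

(b) Since $\bp_0\in\mathcal P_\Phi$, it remains to obtain the bound $Cn\eps^2/\Phi$. Take $\bq=\bq_h$ with $h\equiv-\eps$. If $\Phi\le3$, use $\KL(\bq\,\|\,\bp_0)\le C\eps^2$.

If $\Phi>3$, let $\bp=(1-\eta)\bq+\eta\bq'$. Under $\bq'$, the prediction $M$ is uniform, $U=1$, and $Y=M-\eps+\eps/\eta$. Under the last condition of the theorem, let $Y$ instead follow the EDF with this mean, so that $\bp$ satisfies (A)--(B). In both cases $\bp$ is calibrated. For small $\eps_0$, there is a constant $C_2$ such that $\E_\bp[R^2\mid M]\le\frac32+C_2(\eta+\eps^2/\eta)$. Take $\eta=3C_2\eps^2/\Phi$, and decrease $\eps_0$ so that $\max\{1,C_2\}\,\eta\le1/2$. Then $\E_\bp[R^2\mid M]\le2+\Phi/3\le\Phi$, and so $\bp\in\mathcal P_\Phi$. Finally,
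\[
\KL(\bq^{\otimes n}\,\|\,\bp^{\otimes n})=-n\log(1-\eta)\le2n\eta=6C_2n\eps^2/\Phi .
\]
This proves (b).\qed

\begin{rem}\normalfont
\begin{itemize}
\item For fixed $\alpha\le1/4$, Theorems \ref{thm_power} and \ref{thm_lower} show that the minimax detection rate is $n^{-2/5}+\sqrt{\Phi/n}$, as long as this quantity is small.
\item If nothing is known about the dispersion, one may take $\Phi=n^{1/5}$. Every calibrated law with bounded $\E[R^2\mid M]$ then belongs to the null hypothesis for all large $n$. The rate is still $n^{-2/5}$, which by (a) cannot be improved even when the null law is completely known. By (b), the exponent $1/5$ is the largest with this property.
\end{itemize}
\end{rem}

\subsection{Power of the sub-sampled split LRT against local alternatives}

Now the constants may also depend on $s$, on $\mathcal I$, and on a fixed compact set $\boldsymbol\Gamma_0\subset\boldsymbol\Gamma$. To enforce (E), we allow $\widehat T$ to be replaced by constants, computed from $\mathcal D_1$, on an initial and a final subinterval of $[a,b]$. This covers the merging of extreme classes suggested by \citet{DW}.

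\begin{thm}\label{thm_split}
There are $c,C>0$ such that, for all large $n$, all $B\le\exp(cn^{1/3})$, and all measurable $h$ with $m+h(m)\in\boldsymbol\Gamma_0$ on $[a,b]$,
\[
\bq_h\big(\overline E_B^{\max}\ge1\big)\le C\big(n^{2/3}\eps(\bq_h)^2+n^{-1/3}\big).
\]
Hence, at every level, the tests based on $\overline E_B$ and $\overline E_B^{\max}$ have power tending to zero if $\eps(\bq_h)=o(n^{-1/3})$.
\end{thm}
\noindent\textbf{Proof:} We first show that, under $\bp_0$, the fit $\widehat T$ is very likely to be far from the identity. Let $n_1=|\mathcal D_1|$, $\delta=n_1^{-1/3}$ and $\lambda=n_1\delta/(b-a)$, so that $\lambda\delta=\sqrt{\lambda/(b-a)}$. Place $k=\lfloor(b-a)/(4\delta)\rfloor$ disjoint windows $(x,x+4\delta]$ in $[a,b]$. Each consists of the four cells $A_j=(x+j\delta,x+(j+1)\delta]$, $j=0,\dots,3$. By Chernoff's bound, with probability at least $1-e^{-cn^{2/3}}$ every cell contains between $\lambda/2$ and $2\lambda$ training predictions. Condition on such predictions, sort them, and put $d_i=Y_i-M_i$.

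Call a window \emph{rough} if every sum of the $d_i$ over a final segment of $A_1$ is at most $C_3\sqrt\lambda$, and the sum over $A_2$ is below $-C_3\sqrt\lambda-2\lambda\delta$. The $d_i$ are independent and centered, with variances bounded away from zero and bounded third absolute moments. By Kolmogorov's maximal inequality, the first condition has probability at least $1/2$ if $C_3$ is large. By the Berry--Esseen theorem, the probability of the second is bounded away from zero. So the windows are rough independently, each with probability at least some $p>0$.

We claim that, in a rough window, $|\widehat T(m)-m|\ge\delta/2$ for some $m\in[x+\delta,x+3\delta]$. Suppose not. Then $\widehat T(x+\delta)<\widehat T(x+2\delta)$, so a level set of the fit begins at a training point $i_0$ which lies in $A_1$ or is the first one in $A_2$. Let $i_1$ be the last training point in $A_2$. The partial sums of $Y_i-\widehat T(M_i)$ are non-negative and vanish at the end of each level set, see \citet[Section 1.2]{RWD}. Therefore
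\[
\sum_{i=i_0}^{i_1}d_i\ge\sum_{i=i_0}^{i_1}\big(\widehat T(M_i)-M_i\big)\ge-4\lambda\cdot\frac\delta2 ,
\]
which contradicts roughness. This proves the claim.

As $\widehat T$ is monotone, each rough window contains an interval of length $\delta/4$ on which $|\widehat T(m)-m|\ge\delta/4$. By Hoeffding's inequality, at least $pk/2$ windows are rough, except with probability $e^{-p^2k/2}$. So, with probability at least $1-e^{-cn^{1/3}}$, the set $F=\{m\in[a,b]:|\widehat T(m)-m|\ge\delta/4\}$ has measure at least $c$. The permitted modification of $\widehat T$ reduces this measure by at most $\delta$.

Put $D(\theta,\theta')=\frac12(\kappa(\theta)+\kappa(\theta'))-\kappa(\frac12(\theta+\theta'))\ge0$. Let $\theta(m)=(\kappa')^{-1}(m)$ and $\theta_q(m)=(1-q)\theta(m)+q\,\theta(\widehat T(m))$. From \eqref{split},
\[
\E_{\bp_0}\Big[\sqrt{E^{sLRT,q}}\ \Big|\ \mathcal D_1\Big]=\Big(\frac1{b-a}\int_a^be^{-D(\theta(m),\theta_q(m))/\phi^*}\,dm\Big)^{[ns]}.
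\]
The value $D(\theta,\theta')$ increases as $\theta'$ moves away from $\theta$, and $\kappa''$ is positive and continuous. Hence $D(\theta(m),\theta_q(m))\ge c\delta^2$ for $m\in F$ and $q\in\mathcal I$. When $F$ has measure at least $c$, the last display is thus at most $e^{-cn\delta^2}$. Markov's inequality gives $\bp_0(E^{sLRT,q}\ge1)\le e^{-3c_2n^{1/3}}$ for some $c_2>0$ and all large $n$.

Let $B\le e^{c_2n^{1/3}}$ and $A=\{\overline E_B^{\max}\ge1\}$. A union bound over the splits and over $\mathcal I$ gives $\bp_0(A)\le e^{-c_2n^{1/3}}$. By the data processing inequality,
\[
\bq_h(A)\,c_2n^{1/3}\le n\KL(\bq_h\,\|\,\bp_0)+\log2\le Cn\,\eps(\bq_h)^2+\log2 ,
\]
which is the assertion.\qed

\medskip
For alternatives $\bq_h\in\mathcal Q_K$ as in Theorem \ref{thm_split} with $n^{-2/5}\ll\eps\ll n^{-1/3}$, the power of the sub-sampled split LRT thus tends to zero. The power of the block test tends to one, even with $\Phi=n^{1/5}$.

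\section{Conclusions}

Mean-calibration itself can be tested in finite samples with the critical value $1/\alpha$. A bound on the conditional variance takes the place of the distributional and ordering assumptions, and this bound may grow like $n^{1/5}$ without affecting the detection rate. The block test attains the optimal order of worst-case e-power, whereas the sub-sampled split LRT misses the optimal detection rate by a power of $n$.

Our comparison concerns orders of magnitude. We have not optimized the constants or run simulations, and we do not claim that the block test is more powerful at every sample size. A user who trusts (A)--(E) can take $(\Eb+\overline E_B)/2$ with Pearson residuals. This is an e-variable for $\Ps$, and its logarithm is at most $\log2$ below that of either statistic.

\appendix
\section{Type I error of the sub-sampled split maximal power L$q$RT}\label{sec_app}

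\citet[Theorem 6]{DW} prove that $\bp(\overline E_1^{\max}>1/\alpha)\le\alpha$ on $\Ps$, by the comonotonicity argument of \citet{BW}. They ask whether the level is also kept for $B>1$. In general it is not. For definiteness, let $\widehat T(m)$ be the fitted value at the largest training prediction not exceeding $m$, or at the smallest training prediction if there is none.

\begin{prop}
Let $s,\alpha,\beta\in(0,1)$. There are a normal model $\bp\in\Ps$ with unit weights satisfying (A)--(E), integers $n$ and $B$, and a finite set $\mathcal I\subset(0,1]$ containing $1$, such that $\bp(\overline E_B^{\max}>1/\alpha)>1-\beta$.
\end{prop}
\noindent\textbf{Proof:} Let $Z_1,Z_2,\dots$ be independent standard normal variables, and put $z^+=\max\{z,0\}$. Since $\E[\exp((Z_1^+)^2/2)]=\infty$, we can fix $B\ge2$ such that $B^{-1}\sum_{b\le B}\exp((Z_b^+)^2/2)>1/\alpha$ with probability above $1-\beta/2$.

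Let $M$ be uniform on $\{1,\dots,k\}$, and let $Y=M+\sqrt{\phi^*}\,\zeta$ with an independent standard normal $\zeta$. Take $n=\lceil\lambda k\log k\rceil$, where $1/(1-s^2)<\lambda<1/(1-s)$. As $k\to\infty$, a training set has $(1-s+o(1))n$ elements, and the union of two has $(1-s^2+o_\bp(1))n$ elements. By the coupon collector theorem, $(1+o_\bp(1))k\log k$ draws are needed to see all $k$ values. So we can fix $k$ such that the following event $\Omega_0$ has probability above $1-\beta/2$: each of the $B$ training sets misses some value, but any two together contain all values. Let $O_b$ be the set of validation indices of split $b$ whose prediction does not occur in its training set. On $\Omega_0$, the sets $O_b$ are non-empty and pairwise disjoint.

Now let $\phi^*\to0$, keeping the predictions, the $\zeta_i$ and the splits fixed. The fitted value at each training point converges to the prediction there. So, in split $b$, the vector $(\widehat\Xi_i-\widehat\Theta_i)_{i\in\mathcal D_0}$, extended by zeros, converges to a vector $d_b\in\mathbb R^n$ with support $O_b$. This limit depends only on the predictions and the splits. For $u>0$ and $q=u\sqrt{\phi^*}$, formula \eqref{split} with $\kappa(\theta)=\theta^2/2$ gives
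\[
\log E_b^{sLRT,q}\ \longrightarrow\ g_b(u)=u\langle d_b,\zeta\rangle-\tfrac12u^2\|d_b\|^2,\qquad\zeta=(\zeta_1,\dots,\zeta_n).
\]
Given predictions and splits in $\Omega_0$, the variables $Z_b=\langle d_b,\zeta\rangle/\|d_b\|$ are independent standard normal, and $\sup_{u>0}g_b(u)=(Z_b^+)^2/2$. Hence $B^{-1}\sum_b\sup_{u>0}e^{g_b(u)}>1/\alpha$ with probability above $1-\beta$. By monotone convergence, this remains true when $u$ ranges over a suitable finite set $\mathcal U$ of positive rationals. By Fatou's lemma, the claim holds for $\mathcal I=\{1\}\cup\sqrt{\phi^*}\,\mathcal U$ and small $\phi^*$.\qed

\end{document}
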